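# THE SAMPLE COMPLEXITY OF LEARNING ON GRIDS HAS AN INTEGER EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peński's learning theory on $G$-sets asks whether a fixed fraction of a structured world suffices to predict the rest. This paper finds how many observations are needed when worlds are $r$-dimensional grids of side $N$: products of finite sets, evenly spaced grids in $\mathbf Z^r$, or their analogues in vector spaces over a prime field. Sampling is uniform, outcomes lie in a compact metric space, and the accuracy is small and fixed. For every family of models, the best learning rule needs $N^j$ observations for an *integer* $j$. This holds up to a constant on products, and up to a power of $\log N$ on the two kinds of arithmetic grids. For binary outcomes on products, a simple shattering condition identifies $j$. For binary outcomes on arithmetic grids, a family that shatters no copy of some $K$-point set, $K\ge2$, is learnable from $O(N^{r-1}(\log N)^{K-2})$ observations.

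## 1. INTRODUCTION

A statistician faces a large table of unknown outcomes. The table may be indexed by customers and movies, by dates, or by locations. She has a family of models $\mathcal M$, observes some randomly chosen entries, and wants to fit the whole table almost as well as the best model does. How many entries does she need?

Peński (n.d.) showed that the shape of the table matters. He described shapes by a group action, and gave a combinatorial condition under which empirical risk minimization (ERM) succeeds with any fixed positive fraction of the entries. The condition covers many families of infinite VC-dimension. It does not determine the order of magnitude of the necessary sample. His assumptions also exclude the shift on time indices.

The goal of this paper is to find that order of magnitude on grids, including grids of dates. The main result, Theorem 3, says that very few orders are possible. On $r$-dimensional grids of side $N$, the sample complexity of any family at small fixed accuracy is one of
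$$1,\ N,\ N^2,\ \dots,\ N^r .$$
On product grids this is exact up to a constant. On arithmetic grids it holds up to a power of $\log N$, and some logarithmic factor is unavoidable. The family need not be symmetric, parametric or smooth. So any saving is automatically large: if $o(N^{j+1})$ observations suffice at every accuracy, then about $N^j$ suffice.

The rest of the Introduction reviews earlier work and illustrates the results. Section 2 presents the model and Section 3 gives examples. Sections 4 and 5 state the results for binary and compact outcomes. Section 6 contains auxiliary results. Section 7 and the Appendix contain the proofs.

### 1.1. Earlier work

Under a known sampling distribution, sample complexity is governed by packing numbers (Benedek and Itai 1991). Finite VC-dimension makes these numbers bounded (Haussler 1995).

On products, the relevant extension of VC-dimension forbids shattering a box. It yields a Sauer–Shelah lemma (Chernikov, Palacín, and Takeuchi 2019) and characterizes completion from a fixed fraction of the entries (Coregliano and Malliaris 2025b). The closest result to the product case of this paper is the packing lemma of Chernikov and Towsner (2020, 2025). It gives the gap between $N^{r-1}$ and $N^r$. Its slice-wise versions give sufficient conditions for lower rates; see also Coregliano and Malliaris (2025a) and Holzman, Moran, and Shlimovich (2026). Slice-wise conditions are not necessary in the present problem. For example, matrices that vanish outside a single row shatter every row, yet they are trivial to learn.

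On arithmetic grids, the closest result is that of Bhattacharyya and Gopi (2015). They bound the size of affine-invariant locally correctable codes using the inverse theorem for the Gowers norms. Theorem 2 gives a bound of the same form, with no invariance assumption and in every dimension $r$. When $r=1$, the relevant inverse theorems are available (Green, Tao, and Ziegler 2012; Tao and Ziegler 2012). When $r\ge2$, one meets box norms along many linearly dependent directions, where even the case of three directions is the subject of very recent work (arXiv:2612.22494).

The proofs here use no inverse theorem. They rest on two steps. First, the dual function of a box norm can be reconstructed from a few noisy coordinate hyperplanes. Second, conditioning a random model on approximate values along a few hyperplanes makes its outcomes on small subgrids nearly independent.

The first step uses operator sampling in the spirit of Alon and Roichman (1994). Sampling of Gowers averages appears in Tao and Ziegler (2010), and I recall that Tao has discussed on his blog the link between inverse theorems, entropy and sampling. The second step adapts the pinning, or correlation rounding, idea of Montanari (2008) and Raghavendra and Tan (2012).

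### 1.2. Example: recommendations and time series

Suppose that $N_1$ customers give binary ratings to $N_2$ movies, with both numbers large. By Theorem 1, the sample complexity of any family has one of five orders:
$$1,\qquad N_1,\qquad N_2,\qquad N_1+N_2,\qquad N_1N_2 .$$
To find which one, check whether the family can reproduce, on arbitrarily large rectangles, all functions of the customer, all functions of the movie, or all functions of both.

Next, let the models be binary time series, and let worlds consist of $N$ evenly spaced dates. If $\mathcal M$ shatters arbitrarily long arithmetic progressions, a positive fraction of the dates must be observed in the worst case. Otherwise, by Theorem 2, a power of $\log N$ suffices.

## 2. MODEL AND ASSUMPTIONS

### 2.1. Model

Let $I$ be a set of indices and let $Y$ be a compact space with metric $d\le1$. A family of models is any nonempty $\mathcal M\subseteq Y^I$. A *world* is a finite set $X\subseteq I$ together with a function $\omega:X\to Y$. The *risk* of a model $\theta$ is
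$$d_X(\theta,\omega)=\frac1{|X|}\sum_{x\in X}d(\theta(x),\omega(x)).$$

The statistician observes $\omega$ at independent uniform points of $X$. The *sample complexity* $m(X,\varepsilon)$ is the least number of observations for which some rule, for every $\omega$, selects with probability at least $3/4$ a model whose risk is within $\varepsilon$ of the infimum over $\mathcal M$. The rule may depend on $\mathcal M$, $X$ and $\varepsilon$. Its computational cost is not restricted.

### 2.2. Grids

Fix $r\ge1$. I consider three geometries. In each, a *grid of side $N$* has $N^r$ points.

**(P) Products.** Here $I=I_1\times\dots\times I_r$ with infinite factors. A *box* is a product of finite sets $X_i\subseteq I_i$. A grid is a box with all $|X_i|=N$.

**(L) Lattices.** Here $I=\mathbf Z^r$. A *copy* of a set is its image under a map $x\mapsto a+qx$, with $a\in\mathbf Z^r$ and an integer $q\ge1$. Grids are the copies of $\{0,\dots,N-1\}^r$.

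**(V) Vector spaces.** Here $I=V^r$, where $V$ is an infinite-dimensional space over a fixed prime field $\mathbf F_p$. A copy of a set is its image under a map $x\mapsto a+(Tx_1,\dots,Tx_r)$, with $T\in GL(V)$. Grids are the sets $a+W^r$, where $W$ is a subspace with $N$ elements. In this case $N$ ranges over powers of $p$.

I call (L) and (V) *arithmetic*.

### 2.3. Entropy

A set of models is *$\varepsilon$-separated* on $X$ if all its pairwise distances $d_X$ exceed $\varepsilon$. Let $H(X,\varepsilon)$ be the logarithm of the largest size of such a set. A largest such set is an $\varepsilon$-net of $\mathcal M$.

Write $m(N,\varepsilon)$ and $H(N,\varepsilon)$ for the suprema over grids of side $N$. In (P), write $m(\mathbf N,\varepsilon)$ and $H(\mathbf N,\varepsilon)$ for the suprema over boxes with sides $\mathbf N=(N_1,\dots,N_r)$. Throughout, $0<\varepsilon<1$.

The following is the standard argument of Benedek and Itai (1991).

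**Lemma 1.** *There are $c,C>0$, depending only on $Y$ and $\varepsilon$, such that*
$$c\,(H(X,6\varepsilon)-1)\le m(X,\varepsilon)\le C\,(H(X,\varepsilon/2)+1).$$

*Proof.* For the upper bound, minimize empirical risk over an $\varepsilon/2$-net. By Hoeffding's inequality and a union bound, the stated sample estimates all risks in the net within $\varepsilon/4$, with probability at least $3/4$.

For the lower bound, let $\mathcal P$ be $6\varepsilon$-separated and let $Y_0$ be a finite $\varepsilon$-net of $Y$. Round each $\theta\in\mathcal P$ to a world with values in $Y_0$. A successful output in that world is within $3\varepsilon$ of $\theta$. Some realization of the $m$ sample locations, and of any randomization in the rule, succeeds for three quarters of $\mathcal P$. This realization has at most $|Y_0|^m$ outputs, and each serves at most one $\theta$. Hence $\frac34|\mathcal P|\le|Y_0|^m$. ∎

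## 3. EXAMPLES

The family of all binary functions of the first $j$ coordinates has entropy of order $N^j$ in each geometry. The next examples mark the limits of what a general theorem can say.

**Example 1 (Unknown frequency).** In (L), let $r=1$ and $Y=[0,1]$, and take the models $\frac12(1+\cos2\pi\lambda x)$, $\lambda\in\mathbf R$. On a progression of length $N$, it is enough to know a phase to precision of order $\varepsilon$ and a frequency to precision of order $\varepsilon/N$. By orthogonality, the frequencies $k/N$ with $0<k<N/2$ give models at distance at least $1/4$. So $H(N,\varepsilon)\asymp\log N$ for small $\varepsilon$.

**Example 2 (Polynomials).** In (V), fix $0\le j<r$ and $k\ge1$. Take all models that depend only on $x_1,\dots,x_{j+1}$ and that, for each value of $(x_2,\dots,x_{j+1})$, indicate the zero set of a polynomial of degree at most $k$ in $x_1$.

Put $n=\log_pN$. A grid carries at most $\exp O(N^jn^k)$ restrictions. Conversely, the polynomials $z_n-P(z_1,\dots,z_{n-1})$ with $\deg P\le k$ give $\exp\Omega(n^k)$ zero sets. By the minimum distance of Reed–Muller codes, these sets are at distance at least $2^{-k}/p$. Use them as the alphabet of a greedy code of length $N^j$ and relative distance $1/2$. This shows that, for small $\varepsilon$,
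$$H(N,\varepsilon)\asymp N^j(\log N)^k .$$

**Example 3 (Shifts alone).** Take all binary sequences that, for some power of two $L$, have period $L^2$ and are constant on each block $[iL,(i+1)L)$. Consider only intervals of $N$ *consecutive* dates.

Each $L<N$ contributes at most $2^{\min(L,\,N/L+2)}$ restrictions. All $L\ge N$ together contribute at most $2N$. The choice $L^2\le N<4L^2$ gives $\exp\Omega(L)$ separated models. So the entropy on intervals has order $\sqrt N$. Integrality therefore requires the freedom to change the spacing $q$.

**Example 4 (Shattered sets and ERM).** In (P) with $r=2$, take the all-ones matrix together with all binary matrices that have no $2\times2$ submatrix of ones. The largest shattered subset of a grid has order $N^{3/2}$ (Kővári, Sós, and Turán 1954). Yet on large grids every model is close to a constant, so the sample complexity is bounded.

ERM over the whole family can do much worse. In the all-ones world, the indicator of a sample of size $o(N)$ is, with high probability, a model that fits the sample perfectly. Thus the results below concern the best rule, and cannot be read off the sizes of shattered sets.

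## 4. DIMENSION AND RESULTS WHEN $Y=\{0,1\}$

In this section $d(y,y')=|y-y'|$. A set is *shattered* if every binary function on it is the restriction of a model.

### 4.1. Cylinder dimension

Consider (P), and let $J\subseteq[r]=\{1,\dots,r\}$.

**Definition 1.** A box is *$J$-shattered* if every binary function on it that depends only on the coordinates in $J$ is the restriction of a model. The *cylinder dimension* $\mathcal J(\mathcal M)$ consists of $\emptyset$ and all $J$ for which there are $J$-shattered grids of every side. Put
$$D(\mathbf N)=\max_{J\in\mathcal J(\mathcal M)}\ \prod_{i\in J}N_i .$$

**Theorem 1.** *Consider (P) with binary outcomes. For every $\mathcal M$ and $\varepsilon$ there are $C$ and $N_0$ such that, whenever all $N_i\ge N_0$,*
$$H(\mathbf N,\varepsilon),\ m(\mathbf N,\varepsilon)\le C\,D(\mathbf N).$$
*If $\mathcal J(\mathcal M)\ne\{\emptyset\}$ and $\varepsilon\le1/24$, both quantities are also at least $c\,D(\mathbf N)$ for these $\mathbf N$, with $c>0$.*

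### 4.2. Arithmetic grids

The hypothesis of the next theorem says, in Peński's terminology, that $S$ belongs to the $G$-dimension of the family. In (L), the maps of Section 2.2 take the place of the group.

**Theorem 2.** *Consider (L) or (V) with binary outcomes, and let $S\subseteq I$ have $K\ge2$ points. For every $\varepsilon$ there is $C$ such that every family that shatters no copy of $S$ satisfies, for all $N\ge3$,*
$$H(N,\varepsilon),\ m(N,\varepsilon)\le C\,N^{r-1}(\log N)^{K-2}.$$

In (V), the bound is attained when $3\le K\le p$ and $S$ is a $K$-term progression along the first axis. Indeed, take Example 2 with $j=r-1$ and $k=K-2$. A polynomial of this degree that vanishes at $K-1$ terms of a progression also vanishes at the remaining term.

Taking $r=1$ in (L), and extending words by zeros, gives a statement about codes.

**Corollary 1.** *For every $K\ge3$ and $\varepsilon$ there is $C$ with the following property. Any set of more than $\exp(C(\log N)^{K-2})$ binary words of length $N\ge3$, with pairwise Hamming distances above $\varepsilon N$, shatters a $K$-term arithmetic progression.*

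## 5. RESULTS WHEN $Y$ IS COMPACT

The next theorem is the main result. It places no condition on the family.

**Theorem 3.** *Consider (P), (L) or (V), with $Y$ a compact metric space. For every family $\mathcal M$ there is an integer $j\in\{0,\dots,r\}$ with the following properties.*

*(a) For every $\varepsilon$ there is $C=C(\mathcal M,\varepsilon)$ such that, for all $N\ge3$,*
$$H(N,\varepsilon),\ m(N,\varepsilon)\le C\,N^j(\log N)^C .$$
*In (P), the logarithmic factor can be omitted.*

*(b) If $j\ge1$, there are $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all large $N$,*
$$H(N,\varepsilon),\ m(N,\varepsilon)\ge c\,N^j .$$

For binary outcomes, Theorems 1 and 2 show that $j=r$ exactly when $\mathcal M$ shatters grids of every side. In (P), Theorem 1 identifies $j$ as the largest size of a member of $\mathcal J(\mathcal M)$. I do not have a shattering description of the lower exponents on arithmetic grids, nor the best power of the logarithm in (L).

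Theorem 3 also applies to Peński's examples of networks, binary preferences and bundles.

**Corollary 2.** *Let the indices be the $r$-element subsets, or the $r$-tuples of distinct elements, of an infinite set $B$. Let a world of side $N$ consist of all indices drawn from some $N$-element set $B'\subseteq B$. Then Theorem 3 holds for $N\ge r$, without the logarithmic factor.*

*Proof.* Regard models as functions on $B^r$ that take a fixed value on tuples with repetitions. Distances on the world and on the product grid $(B')^r$ agree up to a factor tending to one. Conversely, every product grid of side $\lfloor N/r\rfloor$ lies in some $(B')^r$ and fills at least a fraction $(2r)^{-r}$ of it. So both entropy bounds of Theorem 3 transfer after rescaling $\varepsilon$. Apply Lemma 1. ∎

## 6. AUXILIARY RESULTS

In this section $X=A_1\times\dots\times A_r$ is finite, with all $|A_i|\ge2$. Norms and inner products use the uniform probability measure. A *slice* is a set $\{x:x_i=a\}$.

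### 6.1. Random patterns

A *pattern* is a family $t=(t_s)_{s\in S}$ of $K=|S|\ge2$ random points of $X$, of one of two kinds.

* *Product kind.* Here $S=[n]^r$ and $t_s=(a_{1,s_1},\dots,a_{r,s_r})$, where the $a_{i,l}\in A_i$ are independent and uniform. Put $\ell=1$.
* *Linear kind.* All $A_i$ equal a vector space $A$ over some prime field, and $S$ is a set of $r\times w$ matrices over that field. Here $t_s=x+sq$, where $x\in A^r$ and $q\in A^w$ are independent and uniform. Put $\ell=(\log(2|X|))^{K-2}$.

Each $t_s$ is uniform on $X$. For $B\subseteq S$, let
$$\Lambda_B(f)=E\prod_{s\in B}f(t_s).$$

A *procedure that reads $L$ slices* takes as input functions $g^1,\dots,g^r:X\to[-1,1]$. A random seed with finitely many values, independent of the input, determines a list of at most $L$ pairs $(i,a)$. For each listed pair, the procedure sees $g^i$ on $\{x_i=a\}$. It then outputs a function $\psi:X\to[-1,1]$.

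The inputs should be thought of as noisy versions of one function $f:X\to[-1,1]$. Their total error is
$$\delta(g,f)=\sum_i\|g^i-f\|_1 .$$

**Lemma 2.** *Let $B\subseteq S$ with $|B|\ge2$, and let $0<\eta<1$. Some procedure reads at most $(27/\eta^2)^K\ell$ slices and satisfies, for all $f$ and $g$,*
$$E\langle f,\psi\rangle\ge\Lambda_B(f)^\nu-4^K(\delta(g,f)+\eta).$$
*Here $\nu=1$ for the product kind and $\nu=2^K$ for the linear kind.*

The proof is in the Appendix. The constants do not depend on the field.

### 6.2. Removing correlations

Let $\theta:X\to[0,1]$ be a random function on a finite probability space $\Omega$. Given a partition $\mathcal W$ of $\Omega$, put $F=\theta-E(\theta\mid\mathcal W)$. For a cell $Q\in\mathcal W$ and a realization $t$ of the pattern, define the *defect*
$$b(t,Q)=\sum_{\emptyset\ne B\subseteq S}\Big|E\Big(\prod_{s\in B}F(t_s)\,\Big|\,Q\Big)\Big|\le2^K .$$
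In $Eb$, the cell is drawn according to its probability, independently of $t$.

**Proposition 1.** *For every $K$ and $\rho\in(0,1)$ there are $\delta_0>0$ and $C$ with the following property. Let $g^1,\dots,g^r:X\to[0,1]$ be random functions on $\Omega$ with $E\delta(g,\theta)\le\delta_0$. Suppose that the restriction of $g^i$ to each slice $\{x_i=a\}$ has at most $e^R$ possible values. Then there is a partition with*
$$\log|\mathcal W|\le CR\ell\qquad\text{and}\qquad Eb\le\rho .$$

*Proof.* Put $c=(4^{-K}\rho^2)^{2^K}$ and $\delta_0=\eta=c/4^{K+1}$. Start from the trivial partition, and suppose that the current partition has $Eb>\rho$.

Some $B$ contributes at least $2^{-K}\rho$ to $Eb$. Singletons contribute nothing, so $|B|\ge2$. Let $F'$ be a copy of $F$ that is conditionally independent of it given the cell. Then
$$E\Lambda_B(FF')=E_{t,Q}\Big[E\Big(\prod_{s\in B}F(t_s)\,\Big|\,Q\Big)^2\Big]\ge4^{-K}\rho^2 .$$
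In each cell $Q$, fix a value $F_Q$ of $F'$ that attains at least the conditional average. Put $f=FF_Q$ on $Q$. By Jensen's inequality, $E[\Lambda_B(f)^\nu]\ge c$.

Run the procedure of Lemma 2 on the inputs $(g^i-E(\theta\mid\mathcal W))F_Q$. Their error relative to $f$ is at most $\delta(g,\theta)$. Averaging over $\Omega$ and the seed gives $E\langle f,\psi\rangle\ge c/2$. Fix a seed for which this inequality holds.

Refine $\mathcal W$ to $\mathcal W'$ by recording the restrictions of the $g^i$ to the listed slices. This adds at most $(27/\eta^2)^KR\ell$ to the logarithm of the number of cells. The function $F_Q\psi$ is bounded by one and is determined by the new cell. Hence
$$\frac c2\le E\langle F,F_Q\psi\rangle=E\big\langle E(\theta\mid\mathcal W')-E(\theta\mid\mathcal W),\,F_Q\psi\big\rangle .$$
By Cauchy–Schwarz and Pythagoras, the refinement raises $E\|E(\theta\mid\mathcal W)\|_2^2$ by at least $c^2/4$. This quantity lies in $[0,1]$, so the process stops after at most $4/c^2$ refinements. ∎

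### 6.3. Flats

For $J\subseteq[r]$, a *$J$-flat* is a subset of $X$ obtained by fixing all coordinates outside $J$. Let $R_J(\varepsilon)$ be the least $R$ for which there is a random function $g:X\to[0,1]$ on $\Omega$ such that

* $E\|g-\theta\|_1\le\varepsilon$, and
* the restriction of $g$ to each $J$-flat has at most $e^R$ possible values.

Rounding $\theta$ gives
$$R_J(\varepsilon)\le\log(1+1/\varepsilon)\prod_{i\in J}|A_i|. \tag{6.1}$$
If $\theta$ is uniform on an $\varepsilon$-separated set $\mathcal P$, then
$$\log|\mathcal P|\le R_{[r]}(\varepsilon/4)+\log2. \tag{6.2}$$
Indeed, at least half the members of $\mathcal P$ are within $\varepsilon/2$ of their value of $g$, and no two of these can share that value.

Now fix $J\neq\emptyset$ and a pattern of size $K$ in $\prod_{i\in J}A_i$. Suppose that each $J$-flat $Z$ has its own partition $\mathcal W_Z$ of $\Omega$. Place the pattern in an independent uniform flat $Z$, and compute the defect using $\mathcal W_Z$. Let
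$$\bar v=E_Z\,E_{x\in Z}\,E\operatorname{Var}(\theta(x)\mid\mathcal W_Z)$$
be the average remaining variance.

**Lemma 3.** *For $\rho\in(0,1)$ there are $\varepsilon'>0$ and $C$, depending only on $r$, $K$ and $\rho$, such that the partitions can be chosen with the following two properties. First, $Eb\le\rho$. Second, if $\bar v\le\varepsilon^2$, then*
$$R_J(\varepsilon)\le C\ell\,\max_{i\in J}R_{J\setminus\{i\}}(\varepsilon'). \tag{6.3}$$

*Proof.* Take $\delta_0$ and $C$ from Proposition 1 for $\rho/2$, and put $\varepsilon'=\rho\delta_0/(r2^{K+1})$. For $i\in J$, choose $g^i$ attaining $R_{J\setminus\{i\}}(\varepsilon')$. The slices $\{x_i=a\}$ of a $J$-flat are $(J\setminus\{i\})$-flats. So Proposition 1 applies on every $J$-flat on which the expected total error of the $g^i$ is at most $\delta_0$.

By Markov's inequality, the other flats form a fraction at most $\rho/2^{K+1}$. Give them the trivial partition. Then $Eb\le\rho$.

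Finally, let $g=E(\theta\mid\mathcal W_Z)$ on each flat $Z$. It has at most $|\mathcal W_Z|$ values there, and $E\|g-\theta\|_1\le\sqrt{\bar v}$. ∎

### 6.4. Consequences of a small defect

It remains to find reasons for $\bar v$ to be small. The next lemma supplies two. Part (a) uses the argument of Azuma (1967).

**Lemma 4.** *Let $(\theta_s)_{s\in S}$ be $K$ random variables in $[0,1]$. Put $F_s=\theta_s-E\theta_s$ and $b=\sum_{B\neq\emptyset}|E\prod_{s\in B}F_s|$.*

*(a) For every finite nonempty $\mathcal C\subseteq[0,1]^S$,*
$$\frac1K\sum_s\operatorname{Var}\theta_s\le E\min_{c\in\mathcal C}\frac1K\sum_s|\theta_s-c_s|+\sqrt{\frac{2(\log|\mathcal C|+b)}K}.$$

*(b) If the variables are binary, every $\tau\in\{0,1\}^S$ has probability at least $\prod_s\operatorname{Var}\theta_s-b$.*

*Proof.* (a) For $c\in\mathcal C$, put $y_s=c_s-E\theta_s$ and $U_c=\sum_sy_sF_s$. Since $|F_s|\le1$,
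$$\sum_sF_s^2\le\sum_s|\theta_s-c_s|+U_c .$$
So it suffices to bound $E\max_cU_c$. For $\lambda>0$, convexity gives
$$Ee^{\lambda U_c}\le E\prod_s(\cosh\lambda+y_sF_s\sinh\lambda)\le(\cosh\lambda)^K(1+b)\le e^{K\lambda^2/2+b}.$$
Therefore $E\max_cU_c\le(\log|\mathcal C|+b)/\lambda+K\lambda/2$. Optimize over $\lambda$.

(b) The indicator of $\theta_s=\tau_s$ equals $P(\theta_s=\tau_s)\pm F_s$. Multiply over $s$, expand, and use $P(\theta_s=\tau_s)\ge\operatorname{Var}\theta_s$. ∎

## 7. PROOFS

By Lemma 1, only the entropy bounds need proof. For the upper bounds, fix a box or grid $X$, and let $\theta$ be uniform on a finite set of models, restricted to $X$. By (6.2), it suffices to bound $R_{[r]}(\varepsilon)$ for every $\varepsilon$, uniformly in these choices. In Theorems 2 and 3, bounded values of $N$ are absorbed into the constants.

In (V), identify the grid $a+W^r$ with $A^r$, where $A=W$.

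In (L), a grid of side $N$ lies in a grid of prime side $N'\le2N$. Hence $H(N,\varepsilon)\le H(N',2^{-r}\varepsilon)$. So assume that $N$ is prime, and identify the grid with $A^r$, where $A=\mathbf F_N$ has representatives $0,\dots,N-1$.

### 7.1. Proof of Theorem 1

Sub-boxes of a $J$-shattered grid are $J$-shattered. A greedy choice and Hoeffding's inequality give a $1/4$-separated subset of $\{0,1\}^D$ of size at least $e^{D/8}$. These two facts prove the lower bound.

For the upper bound I use the standard inequality
$$E\prod_{s\in S}u(t_s)\ge(Eu)^{|S|}, \tag{7.1}$$
valid for product patterns and $u\ge0$. It follows by applying Jensen's inequality along one axis at a time.

Let $J\notin\mathcal J(\mathcal M)$. Choose $k\ge2$ such that no grid of side $k$ is $J$-shattered. Apply Lemma 3 with the product pattern $S=[k]^J$ and with $\rho=\varepsilon^{2K}/2$. I claim that $\bar v\le\varepsilon^2$ when all sides are large.

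Suppose not. Let $\pi(Z,t)$ be the least probability, over $\tau\in\{0,1\}^S$, that $\theta$ takes the values $\tau$ on the pattern $t$ placed in the flat $Z$. Apply Lemma 4(b) within each cell of $\mathcal W_Z$, and then use (7.1) and Jensen's inequality. This gives
$$E\pi(Z,t)\ge\bar v^K-\rho\ge\rho .$$

Draw independent copies $\theta_\tau$ of $\theta$, one for each $\tau$. Consider the event that every $\theta_\tau$ takes the values $\tau$ on $t$ in $Z$. Its probability is at least
$$E[\pi^{2^K}]\ge\gamma:=\rho^{2^K}.$$
So the models $\theta_\tau$ and the pattern $t$ can be fixed in such a way that the event holds for at least a fraction $\gamma$ of the flats. The points of $t$ are distinct, because all values $\tau$ occur on them.

Flats are indexed by $\prod_{i\notin J}A_i$. By (7.1), a random product pattern of side $k$ in this set consists entirely of successful flats with probability at least $\gamma^{k^r}$. It has a repeated entry with probability at most $rk^2/\min_iN_i$. For large sides, the successful flats therefore contain a product of $k$-element sets. (When $J=[r]$, this step is not needed.) Together with $t$, this product forms a $J$-shattered grid of side $k$, a contradiction.

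Thus (6.3) holds, with $\ell=1$, for every $J\notin\mathcal J(\mathcal M)$ and every accuracy, once the sides are large enough. Start from $J=[r]$ and apply it repeatedly. After at most $r$ steps, every branch reaches a member of $\mathcal J(\mathcal M)$, where (6.1) applies. Hence $R_{[r]}(\varepsilon)\le CD(\mathbf N)$. ∎

### 7.2. Proof of Theorem 2

Regard $S$ as the index set of a linear pattern. In (L), reduce its points modulo the large prime $N$ and take $w=1$. In (V), write the coordinates of its points in a basis of the subspace of $V$ that they span. Call a realization $t$ *proper* if its points form a copy of $S$ in $I$.

I use the following density theorem. *For every $\alpha>0$ there is $\gamma>0$ such that, for all large $N$ and every subset of $A^r$ of density at least $\alpha$, the pattern is proper and lies in that subset with probability at least $\gamma$.* In (L), this is the multidimensional Szemerédi theorem (Furstenberg and Katznelson 1978). In (V), it follows from the density Hales–Jewett theorem over the alphabet $\mathbf F_p^r$ (Furstenberg and Katznelson 1991). In both cases the counting form comes from the standard averaging argument of Varnavides (1959).

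Take $\alpha=\varepsilon^2/3$. Apply Proposition 1 with $g^i=\theta$, $R=N^{r-1}\log2$ and $\rho=\gamma\alpha^{K+1}$. For each cell $Q$, let
$$X_Q=\{x:\operatorname{Var}(\theta(x)\mid Q)\ge\alpha\}.$$
A proper $t$ is not shattered. If it lies in $X_Q$, then Lemma 4(b) gives $b(t,Q)\ge\alpha^K$. Hence $E_tb(t,Q)\ge\gamma\alpha^K$ whenever $X_Q$ has density at least $\alpha$. Since $Eb\le\rho$, such cells have total probability at most $\alpha$.

In every other cell, the average variance is at most $2\alpha$. The overall average variance is therefore at most $3\alpha=\varepsilon^2$. Taking $g=E(\theta\mid\mathcal W)$ gives
$$R_{[r]}(\varepsilon)\le\log|\mathcal W|\le CN^{r-1}(\log N)^{K-2}. \qquad ∎$$

### 7.3. Proof of Theorem 3

Let $j$ be the largest integer in $\{1,\dots,r\}$ such that $\liminf_NH(N,\varepsilon)/N^j>0$ for some $\varepsilon$. If there is none, put $j=0$. Part (b) follows from this definition and monotonicity in $\varepsilon$. If $j=r$, part (a) follows by rounding outcomes to a finite net. So assume $j<r$. Then
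$$\liminf_{n\to\infty}\frac{H(n,\alpha)}{n^{j+1}}=0\quad\text{for every }\alpha>0. \tag{7.2}$$
I show that (7.2) implies the bound in (a).

*Step 1: reduction to $Y=[0,1]$.* Choose an $\varepsilon/4$-net $y_1,\dots,y_k$ of $Y$, and put $\chi_a=d(\cdot,y_a)$. Each $\chi_a$ is $1$-Lipschitz, so each family $\chi_a\circ\mathcal M$ satisfies (7.2). Moreover,
$$d(y,y')\le\varepsilon/2+\sum_a|\chi_a(y)-\chi_a(y')| .$$
Take an $\varepsilon/(4k)$-net of each of these $k$ families. Two models that have the same nearest point in every net are within $\varepsilon$ of each other. Therefore
$$H_{\mathcal M}(N,\varepsilon)\le\sum_aH_{\chi_a\circ\mathcal M}(N,\varepsilon/(4k)).$$
From now on, $Y=[0,1]$.

*Step 2: a random small grid.* Given $\varepsilon$, put $\alpha=\varepsilon^2/4$. By (7.2), there is a side $n\ge2$ with
$$\frac{2(H(n,\alpha)+1)}{n^{j+1}}\le\frac{\varepsilon^4}4. \tag{7.3}$$
Let $T$ be the pattern in $X$ indexed by $\Sigma^r$, where $|\Sigma|=n$:

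* in (P), $\Sigma=[n]$ and the pattern is of product kind;
* in (L), $\Sigma=\{0,\dots,n-1\}\subseteq\mathbf F_N$ and the pattern is linear, with $w=1$;
* in (V), $\Sigma=\mathbf F_p^w$ with $n=p^w$, and the pattern is linear.

In (L), let $\mathcal E$ be the event $1\le q\le\alpha N/(rn)$. In the other cases, let $\mathcal E$ be the sure event. Put $\rho=\alpha/(2rn)$. For large $N$, three facts hold.

(i) $P(\mathcal E)\ge\rho$.

(ii) Given $\mathcal E$, each point of $T$ is uniform on $X$.

(iii) Given $\mathcal E$, with probability at least $1-\alpha$, the pattern $T$ lists a grid of side $n$ without repetition.

For (iii) in (L), each coordinate wraps around modulo $N$ with probability at most $nq/N\le\alpha/r$. In (P), repeated entries have probability $o(1)$. In (V), linear dependence among $q_1,\dots,q_w$ has probability $o(1)$.

*Step 3: descent by one dimension.* Let $|J|\ge j+1$. Restrict $T$ to an independent, uniformly chosen $J$-flat of $\Sigma^r$, and call the result $t$. Without conditioning on $\mathcal E$, it is distributed as the pattern indexed by $\Sigma^J$, placed in an independent uniform $J$-flat $Z$ of $X$. Its size is $K=n^{|J|}\ge n^{j+1}$.

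Apply Lemma 3 to this pattern and to $\rho$. By (i),
$$E(b\mid\mathcal E)\le1 .$$

If $T$ lists a grid, take an $\alpha$-net of $\mathcal M$ on that grid with at most $e^{H(n,\alpha)}$ members. Let $\mathcal C$ consist of their restrictions to $t$. For every model, its distance from $\mathcal C$ on $t$, averaged over the choice of the flat of $\Sigma^r$, is at most $\alpha$. If $T$ does not list a grid, let $\mathcal C=\{0\}$. By (iii), the expected distance from $\theta|_t$ to $\mathcal C$, given $\mathcal E$, is at most $2\alpha$.

Apply Lemma 4(a) within each cell of $\mathcal W_Z$. Average over the cells, and then over $T$ and $t$ given $\mathcal E$. By (ii), the left side averages to $\bar v$. By concavity of the square root and (7.3),
$$\bar v\le2\alpha+\sqrt{\frac{2(H(n,\alpha)+1)}K}\le\varepsilon^2 .$$
So (6.3) holds for all large $N$. The constants $C$ and $\varepsilon'$, the size $K$, and the threshold for $N$ do not depend on $X$ or on the distribution of $\theta$.

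*Step 4: iteration.* Steps 2 and 3 apply at every accuracy. Use them $r-j$ times, starting from $J=[r]$. Each time, the new accuracy is the $\varepsilon'$ produced by the previous step. The process ends at sets of size $j$, where (6.1) gives $O(N^j)$.

In (P), each step costs a constant factor. In (L) and (V), each step costs a constant times a fixed power of $\log N$. This proves (a). ∎

## REFERENCES

Alon, N., and Y. Roichman (1994): "Random Cayley Graphs and Expanders," *Random Structures and Algorithms*, 5.

Azuma, K. (1967): "Weighted Sums of Certain Dependent Random Variables," *Tôhoku Mathematical Journal*, 19.

Benedek, G., and A. Itai (1991): "Learnability with Respect to Fixed Distributions," *Theoretical Computer Science*, 86.

Bhattacharyya, A., and S. Gopi (2015): "Lower Bounds for Constant Query Affine-Invariant LCCs and LTCs," arXiv:1511.07558.

"Box Factors along Frames of Subgroups, and an Inverse Theorem for Three Dependent Directions" (2026), arXiv:2612.22494.

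Chernikov, A., D. Palacín, and K. Takeuchi (2019): "On $n$-Dependence," *Notre Dame Journal of Formal Logic*, 60.

Chernikov, A., and H. Towsner (2020): "Hypergraph Regularity and Higher Arity VC-Dimension," arXiv:2010.00726.

——— (2025): "Higher-Arity PAC Learning, VC Dimension and Packing Lemma," arXiv:2510.02420.

Coregliano, L., and M. Malliaris (2025a): "A Packing Lemma for VCN$_k$-Dimension and Learning High-Dimensional Data," arXiv:2505.15688.

——— (2025b): "Sample Completion, Structured Correlation, and Netflix Problems," arXiv:2509.20404.

Furstenberg, H., and Y. Katznelson (1978): "An Ergodic Szemerédi Theorem for Commuting Transformations," *Journal d'Analyse Mathématique*, 34.

——— (1991): "A Density Version of the Hales–Jewett Theorem," *Journal d'Analyse Mathématique*, 57.

Gowers, W. T. (2001): "A New Proof of Szemerédi's Theorem," *Geometric and Functional Analysis*, 11.

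Green, B., T. Tao, and T. Ziegler (2012): "An Inverse Theorem for the Gowers $U^{s+1}[N]$-Norm," *Annals of Mathematics*, 176.

Haussler, D. (1995): "Sphere Packing Numbers for Subsets of the Boolean $n$-Cube with Bounded Vapnik–Chervonenkis Dimension," *Journal of Combinatorial Theory A*, 69.

Holzman, R., S. Moran, and A. Shlimovich (2026): "Uniform Laws of Large Numbers in Product Spaces," arXiv:2603.24493.

Kővári, T., V. T. Sós, and P. Turán (1954): "On a Problem of K. Zarankiewicz," *Colloquium Mathematicum*, 3.

Montanari, A. (2008): "Estimating Random Variables from Random Sparse Observations," *European Transactions on Telecommunications*, 19.

Peński, M. (n.d.): "Robust Empirical Risk Minimization on G-Sets," manuscript, University of Chicago.

Raghavendra, P., and N. Tan (2012): "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies," *Proceedings of SODA*.

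Tao, T., and T. Ziegler (2010): "The Inverse Conjecture for the Gowers Norm over Finite Fields via the Correspondence Principle," *Analysis & PDE*, 3.

——— (2012): "The Inverse Conjecture for the Gowers Norm over Finite Fields in Low Characteristic," *Annals of Combinatorics*, 16.

Tropp, J. (2015): "An Introduction to Matrix Concentration Inequalities," *Foundations and Trends in Machine Learning*, 8.

Varnavides, P. (1959): "On Certain Sets of Positive Density," *Journal of the London Mathematical Society*, 34.

## APPENDIX A. PROOF OF LEMMA 2

### A.1. Product patterns

Fix $s^0\in B$. For each other $s\in B$, choose an axis $i(s)$ on which $s$ and $s^0$ differ. Let the seed consist of all $a_{i,l}$ with $l\ne s^0_i$.

Given the seed, $t_s$ is a function $t_s(x)$ of $x=t_{s^0}$, and its $i(s)$-th coordinate is fixed. So the function
$$\psi(x)=\prod_{s\in B\setminus\{s^0\}}g^{i(s)}(t_s(x))$$
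can be computed from fewer than $K$ slices. Each $t_s$ is uniform on $X$. Replacing the factors by $f$ one at a time therefore gives $E\langle f,\psi\rangle\ge\Lambda_B(f)-K\delta(g,f)$.

### A.2. Reconstruction of dual functions

Let $X=A^r$, where $A$ is a vector space over a prime field $\mathbf F$. For $h\in A$ and $z\in\mathbf F^r$, let $hz\in X$ have coordinates $z_1h,\dots,z_rh$.

Fix nonzero directions $z^1,\dots,z^k\in\mathbf F^r$, not necessarily independent or distinct. The *dual function* of $f$ is
$$\mathcal D_kf(x)=E_{h_1,\dots,h_k\in A}\prod_{\sigma\in\{0,1\}^k\setminus\{0\}}f\Big(x+\sum_l\sigma_lh_lz^l\Big),\qquad\mathcal D_0f=1 .$$

I need one concentration bound. If $B_1,\dots,B_u$ are independent, identically distributed operators on $L^2(X)$ of norm at most one, then
$$E\Big\|\frac1u\sum_aB_a-EB_1\Big\|_{2\to2}\le\sqrt{\frac{8\log(2|X|)}u}. \tag{A.1}$$
This follows by symmetrization from Tropp (2015, Theorem 4.1.1). For fixed operators of norm at most one and independent random signs, that theorem gives $E\|\sum_a\pm B_a\|_{2\to2}\le\sqrt{2u\log(2|X|)}$.

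**Lemma 5.** *For $k\ge1$ and $0<\eta<1$, some procedure reads at most $(27/\eta^2)^k(\log(2|X|))^{k-1}$ slices and satisfies, for all $f$ and $g$,*
$$E\|\psi-\mathcal D_kf\|_1\le(4^k-1)(\delta(g,f)+\eta).$$

*Proof.* Write $\delta=\delta(g,f)$ and $c_k=4^k-1$. Put
$$u=\lceil8\eta^{-2}\log(2|X|)\rceil,\qquad u'=\lceil\eta^{-2}\rceil .$$
The procedure is built by induction on $k$. For $k=0$, it reads nothing and outputs $1$.

Let $k\ge1$ and $z=z^k$. Put $\Delta_hf(x)=f(x)f(x+hz)$ and $\varphi_h=\mathcal D_{k-1}(\Delta_hf)$. For any array $\kappa=(\kappa_h)_{h\in A}$ of functions $X\to[-1,1]$, define an operator by
$$T_\kappa\zeta(x)=E_h\,\kappa_h(x)\,\zeta(x+hz).$$
Then $\mathcal D_kf=T_\varphi f$. Operators are compared in the norm
$$\|T\|_*=\sup_{\|\zeta\|_\infty\le1}\|T\zeta\|_1\le\|T\|_{2\to2}.$$
The procedure first estimates the operator $T_\varphi$, and then applies the estimate.

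*Estimating the operator.* Draw independent uniform $h_1,\dots,h_u\in A$. For each $a$, run the procedure of order $k-1$, with a fresh seed, on the inputs $\Delta_{h_a}g^1,\dots,\Delta_{h_a}g^r$. Call its output $\psi_a$.

One slice of $\Delta_{h_a}g^i$ is determined by two parallel slices of $g^i$. The error of these inputs relative to $\Delta_{h_a}f$ is at most $2\delta$. So
$$E\|\psi_a-\varphi_{h_a}\|_1\le c_{k-1}(2\delta+\eta).$$
Define
$$\widehat T\zeta(x)=\frac1u\sum_a\psi_a(x)\,\zeta(x+h_az).$$
Replacing each $\psi_a$ by $\varphi_{h_a}$ changes $\widehat T$ by at most $\frac1u\sum_a\|\psi_a-\varphi_{h_a}\|_1$ in the norm $\|\cdot\|_*$. The result is an average of independent contractions of $L^2(X)$ with mean $T_\varphi$. By (A.1),
$$E\|\widehat T-T_\varphi\|_*\le c_{k-1}(2\delta+\eta)+\eta. \tag{A.2}$$

Choose an array $\kappa$ that minimizes $\|\widehat T-T_\kappa\|_*$. A minimizer exists by compactness, and finding it requires no further reading. Since $\varphi$ is one of the competing arrays,
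$$\|T_\kappa-T_\varphi\|_*\le2\|\widehat T-T_\varphi\|_* . \tag{A.3}$$

*Applying the operator.* Fix an axis $i$ with $z_i\ne0$. Draw fresh independent uniform $y_1,\dots,y_{u'}\in A$, and read $g^i$ on the slices $\{x_i=y_a\}$. Let $h(x,y)$ be the unique $h$ with $x_i+z_ih=y$. Output
$$\psi(x)=\frac1{u'}\sum_a\kappa_{h(x,y_a)}(x)\;g^i\big(x+h(x,y_a)z\big).$$
Given $\kappa$ and $x$, the summands are independent, lie in $[-1,1]$, and have mean $T_\kappa g^i(x)$. Hence $E\|\psi-T_\kappa g^i\|_1\le\eta$. Also, $\|T_\kappa g^i-T_\kappa f\|_1\le\delta$.

Combining these bounds with (A.2) and (A.3) gives
$$E\|\psi-\mathcal D_kf\|_1\le\eta+\delta+2c_{k-1}(2\delta+\eta)+2\eta\le(4c_{k-1}+3)(\delta+\eta).$$
This is the required bound, because $4c_{k-1}+3=c_k$.

*Counting slices.* The slices that are read depend only on the seed. Their number satisfies $L_0=0$ and $L_k\le2uL_{k-1}+u'$, so $L_k\le u'(3u)^{k-1}$. Finally, $u'\le2\eta^{-2}$ and $u\le9\eta^{-2}\log(2|X|)$. ∎

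### A.3. Linear patterns

Write $B=\{s^0,\dots,s^k\}$, so that $1\le k\le K-1$. For each $l\ge1$, choose a standard basis vector $e^l\in\mathbf F^w$ such that
$$z^l:=(s^0-s^l)e^l\ne0 .$$
With these directions, the usual generalized von Neumann argument (Gowers 2001) gives
$$|\Lambda_B(f)|^{2^k}\le\langle f,\mathcal D_kf\rangle. \tag{A.4}$$

To verify it, take independent uniform $h_1,\dots,h_k\in A$. Replace $q$ by $q+\sum_lh_le^l$, and replace $x$ by $x-\sum_lh_l\,s^le^l$. This preserves the distribution of the pattern and moves $t_s$ to
$$t_s+\sum_lh_l(s-s^l)e^l .$$
For $l\ge1$, the factor of $\Lambda_B(f)$ indexed by $s^l$ is bounded by one and does not depend on $h_l$. The factor indexed by $s^0$ is $f(t_{s^0}+\sum_lh_lz^l)$. Apply Cauchy–Schwarz $k$ times, at step $l$ duplicating $h_l$ and discarding the factors indexed by $s^l$. Since $t_{s^0}$ is uniform, what remains is $\langle f,\mathcal D_kf\rangle$. This proves (A.4).

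Now run the procedure of Lemma 5. It reads at most $(27/\eta^2)^K\ell$ slices. Since $|f|\le1$ and $|\Lambda_B(f)|\le1$,
$$E\langle f,\psi\rangle\ge\langle f,\mathcal D_kf\rangle-4^k(\delta(g,f)+\eta)\ge\Lambda_B(f)^{2^K}-4^K(\delta(g,f)+\eta).$$
This completes the proof of Lemma 2. ∎
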